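\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Optimal Sandwich: A Short Proof\\ by Exact Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Optimal Sandwich proposition of Guleryuz et al. The proposition says that a fixed codec, wrapped in suitable neural networks, performs like an optimal codec up to a rate penalty equal to a Kullback--Leibler divergence. The original proof cites a universal approximation theorem and then controls the resulting errors in both wrappers. We use networks that output the desired values exactly, outside a rare event. Their existence follows from three identities for indicator functions. The proof needs no approximation theorem, no geometry of the quantization cells, no continuity of the distortion measure, and no bound on the source.
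\end{abstract}

\begin{IEEEkeywords}
Sandwiched compression, vector quantization, rate-distortion theory, ReLU networks
\end{IEEEkeywords}

\section{Introduction}

Standard image and video codecs are widely deployed and hard to change, while the content they must carry keeps changing. The \emph{sandwich architecture} of Guleryuz et al.\ \cite{sandwich} leaves the codec alone and places it between a neural pre-processor and a neural post-processor. Its theoretical support is the Optimal Sandwich proposition: the only lasting cost of using the wrong codec is the cost of using its codelengths. Later work has made the wrappers cheaper \cite{hu} and improved their training \cite{pesnel}. We know of no proof of the proposition other than the original one.

That proof defines two ideal wrappers and approximates them by networks. For the pre-processor it cites universal approximation in $L_2$ \cite{lu,park}, passes to convergence in probability, and uses the interiors of the quantization cells to absorb the error. For the post-processor it makes a second approximation and absorbs the error by continuity of the distortion. Distortion and rate are then bounded in separate chains of estimates.

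In this paper we keep the ideal wrappers and the cross-entropy computation of \cite{sandwich}, and replace everything in between. We ask that a network be \emph{equal} to its target with high probability. This simplifies the proof in three ways:

$\bullet$ No approximation theorem is cited. The networks come from one lemma, proved directly from the definition of the Borel sets.

$\bullet$ The same lemma gives both wrappers, and the post-processor has no error at all. The arguments about $L_2$ convergence, cell interiors, and continuity disappear, along with the hypotheses they needed.

$\bullet$ One bad event and one estimate account for both distortion and rate.

The ideas behind the lemma are classical, and we do not claim it as a new fact about networks. Lippmann \cite{lippmann} describes how threshold units combine half-spaces into decision regions. Cybenko \cite{cybenko} approximates the decision function of a measurable partition outside a small set, using his density theorem and Lusin's theorem. Hornik, Stinchcombe, and White \cite{hsw} prove approximation in probability and treat finite sets through finitely supported measures, a device that we borrow. ReLU networks that are exact on boxes, away from thin transition regions, appear for example in \cite{vp,narrow}. Monico \cite{monico} gives an elementary proof of uniform approximation; using it in \cite{sandwich} would leave all the steps listed above in place. Our passage from half-spaces to Borel sets is the usual ``good sets'' argument of measure theory \cite{ash}.

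Section~\ref{sec:prelude} recalls the proposition and explains the idea. Section~\ref{sec:proof} contains the whole proof, and Section~\ref{sec:discussion} concludes. The Supplementary Material examines the hypotheses and is not needed for the proof.

\section{Prelude: The Sandwich as a Pair of Lookup Tables}
\label{sec:prelude}

A codec $(\alpha,\beta,\gamma)$ maps its input to an index by $\alpha$, writes the index in bits by $\gamma$, and reconstructs from the index by $\beta$. Suppose we would like to run a \emph{reference} codec $(\alpha^*,\beta^*,\gamma^*)$ but are obliged to run an \emph{inner} codec $(\alpha,\beta,\gamma)$. The pre-processor can compute the reference index $k$ and look up a point that the inner codec encodes as $k$. The post-processor can recognize $\beta(k)$ and look up $\beta^*(k)$. The reconstruction is then that of the reference codec, and only the codelengths have changed. The proposition says that networks do almost as well as these tables.

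\begin{proposition}[Optimal Sandwich \cite{sandwich}]
\label{prop:original}
Fix a bounded source $X$ in $\R^n$, a distortion measure $d$, and $\epsilon>0$. Take a reference codec of rate at most $R$ and distortion at most $D(R)+\epsilon/2$, where $D(R)$ is the operational distortion-rate function. Every regular inner codec with bounded codelengths admits networks $f,g$ for which $(\alpha\circ f,g\circ\beta,\gamma)$ has
\begin{align*}
\text{expected distortion}&\le D(R)+\epsilon,\\
\text{expected rate}&\le R+D(p\|q)+\epsilon.
\end{align*}
Here $p$ is the law of $\alpha^*(X)$ and $q(k)=2^{-|\gamma(k)|}$.
\end{proposition}
\begin{proof}
This is a special case of Proposition~\ref{prop:strong} below.
\end{proof}

The statement must be read with three conventions, all used in the proof in \cite{sandwich}. First, the two codecs share an index set, so that $D(p\|q)$ makes sense. Second, the table for the post-processor is well defined, as it is whenever $\beta$ is one-to-one. Third, the distortion is bounded (by the constant $D_{\max}$ of \cite{sandwich}). We weaken the first and the third. The Supplementary Material shows that the statement becomes false if the second or the third is simply deleted.

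Note that \emph{both tables take only finitely many values}. A clipped linear unit is constant outside its ramp, so a network can produce such values with no error.

\section{The Optimal Sandwich by Exact Matching}
\label{sec:proof}

\subsection{A Stronger Statement}

Like \cite{sandwich}, we prove a form in which the indices may be relabeled. Write $\K^*$ and $\K$ for the reference and inner index sets.

\begin{proposition}[Stronger form of Proposition~\ref{prop:original}]
\label{prop:strong}
Let $X$ be any source in $\R^n$ and $(\alpha^*,\beta^*,\gamma^*)$ any codec on $\R^n$. Let $(\alpha,\beta,\gamma)$ be a codec on $\R^m$ with nonempty cells and bounded codelengths, and let $\pi:\K^*\to\K$ be one-to-one. Assume that, for all $k,k'\in\K^*$,
\begin{enumerate}
\item[(i)] $\beta(\pi(k))=\beta(\pi(k'))$ implies $\beta^*(k)=\beta^*(k')$;
\item[(ii)] $E[d(X,\beta^*(k))]<\infty$.
\end{enumerate}
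Then for every $\eta>0$ there are networks $f:\R^n\to\R^m$ and $g:\R^m\to\R^n$ with
\begin{align}
D(\alpha\circ f,g\circ\beta)&<D(\alpha^*,\beta^*)+\eta,\label{eq:D}\\
R(\alpha\circ f,\gamma)&<R(\alpha^*,\gamma^*)+D(p\|q)+\eta,\label{eq:R}
\end{align}
where $p$ is the law of $\alpha^*(X)$ and $q(k)=2^{-|\gamma(\pi(k))|}$.
\end{proposition}

\begin{remark}
Condition (i) says exactly that the ideal post-processor $\beta(\pi(k))\mapsto\beta^*(k)$ of \cite{sandwich} is well defined. Condition (ii) holds when the distortion is bounded. Taking $\eta=\epsilon/2$ and $\pi$ the identity gives Proposition~\ref{prop:original}. Taking $\pi$ to be any permutation gives the stronger form in the supplement of \cite{sandwich}.
\end{remark}

The terms have the following meanings. A \emph{source} is a random vector. A \emph{codec} on $\R^m$ consists of a Borel encoder $\alpha:\R^m\to\K$, a decoder $\beta:\K\to\R^m$, and a one-to-one map $\gamma:\K\to\{0,1\}^*$ whose lengths obey the Kraft inequality $\sum_k2^{-|\gamma(k)|}\le1$. Its \emph{cells} are the sets $\alpha^{-1}(k)$. It is \emph{regular} if they are polytopes with nonempty interior. A \emph{distortion measure} is a function $d(x,\hat x)\ge0$, Borel in $x$. A codec on $\R^n$ has expected distortion and rate
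\[
D(\alpha,\beta)=E[d(X,\beta(\alpha(X)))],\quad
R(\alpha,\gamma)=E|\gamma(\alpha(X))|,
\]
and $D(R)$ is the infimum of the distortion over codecs of rate at most $R$. We write $H(p)=-\sum_kp(k)\log_2p(k)$ and $D(p\|q)=\sum_kp(k)\log_2(p(k)/q(k))$. Sums weighted by $p$ run over the $k$ with $p(k)>0$.

A \emph{network} is a map computed from its input coordinates by finitely many affine operations and applications of the ReLU $\sigma(t)=\max(t,0)$, the activation of \cite{lu,park}. Any such map is an ordinary multilayer perceptron, because $t=\sigma(t)-\sigma(-t)$ carries a value across a layer. We will use the network
\[
s(t)=\sigma(t)-\sigma(t-1),
\]
which equals $0$ for $t\le0$ and $1$ for $t\ge1$.

\subsection{Matching a Table with a Network}

\begin{lemma}
\label{lem:match}
Let $Z$ be a random vector in $\R^r$, and let $F$ be a vector-valued Borel map on $\R^r$ with finitely many values. For every $\delta>0$, some network $h$ satisfies $P(h(Z)\ne F(Z))<\delta$.
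\end{lemma}

\begin{proof}
Call a Borel map $F$, with any range, \emph{matchable} if such an $h$ exists for every $\delta>0$. Networks are matchable, and two rules give more matchable maps.

(a) \emph{A network applied to matchable maps $F_1,\dots,F_N$ is matchable.} Indeed, replace each $F_i$ by a network that errs with probability below $\delta/N$.

(b) \emph{If $F_1,F_2,\dots$ are matchable and, at each $z$, $F_j(z)=F(z)$ for all large $j$, then $F$ is matchable.} Indeed, the events $\{F_i(Z)\ne F(Z)\text{ for some }i\ge j\}$ decrease to the empty set. Pick $j$ for which this event has probability below $\delta/2$, and match $F_j$ with error probability below $\delta/2$.

Now consider the identities
\begin{align*}
\one_{\{z_i>c\}}&=\lim_{j\to\infty}s\big(j(z_i-c)\big),\\
\one_{\R^r\setminus A}&=1-\one_A,\\
\one_{A_1\cup A_2\cup\cdots}&=\lim_{j\to\infty}s\big(\one_{A_1}+\dots+\one_{A_j}\big).
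\end{align*}
At each $z$, both sequences are eventually constant. By (a) and (b), the sets with matchable indicators therefore include the half-spaces $\{z_i>c\}$ and are closed under complements and countable unions. So they include every Borel set. Finally, the finite sum $F=\sum_v v\,\one_{\{F=v\}}$ is matchable by (a).
\end{proof}

\subsection{Wrapping the Codec}

\begin{proof}[Proof of Proposition~\ref{prop:strong}]
Bounded codelengths make $\K$ finite, and hence $\K^*$ too. By (ii), the worst-case cost
\[
W=\max_{k\in\K^*}d(X,\beta^*(k))+\max_{\ell\in\K}|\gamma(\ell)|
\]
is integrable. So there is $\delta>0$ such that $E[W\one_B]<\eta$ whenever $P(B)<\delta$. (Take $t>0$ with $E[\sigma(W-t)]<\eta/2$, and $\delta=\eta/(2t)$.)

\emph{Post-processor.} By (i) we may define $G(\beta(\pi(k)))=\beta^*(k)$ for $k\in\K^*$. On the rest of $\R^m$, let $G$ equal one fixed vector $\beta^*(k_0)$. Apply Lemma~\ref{lem:match} to $G$, with $Z$ uniform on $\beta(\K)$ and error probability below $1/|\beta(\K)|$. The resulting network $g$ cannot err at even one point of $\beta(\K)$. Thus $g(\beta(\pi(k)))=\beta^*(k)$, and every value of $g\circ\beta$ lies in $\beta^*(\K^*)$.

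\emph{Pre-processor.} For each $k\in\K^*$ pick a point $y_k$ with $\alpha(y_k)=\pi(k)$. Lemma~\ref{lem:match} with $Z=X$ gives a network $f$ for which the event $B=\{f(X)\ne y_{\alpha^*(X)}\}$ has probability below $\delta$.

\emph{Distortion and rate.} Write $K=\alpha^*(X)$ and $L=\alpha(f(X))$. Outside $B$ we have $L=\pi(K)$. On $B$, distortion and codelength are both at most $W$. Hence
\begin{align*}
d(X,g(\beta(L)))&\le d(X,\beta^*(K))+W\one_B,\\
|\gamma(L)|&\le|\gamma(\pi(K))|+W\one_B.
\end{align*}
Take expectations. The first line gives (\ref{eq:D}). The second gives (\ref{eq:R}), because
\[
E|\gamma(\pi(K))|=-\sum_kp(k)\log_2q(k)=H(p)+D(p\|q)
\]
and, by the Jensen and Kraft inequalities,
\begin{align*}
H(p)-R(\alpha^*,\gamma^*)&=\sum_kp(k)\log_2\frac{2^{-|\gamma^*(k)|}}{p(k)}\\
&\le\log_2\sum_k2^{-|\gamma^*(k)|}\le0.\qedhere
\end{align*}
\end{proof}

\section{Discussion and Conclusion}
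\label{sec:discussion}

We have proved the Optimal Sandwich proposition by matching two lookup tables with networks. The proof shows how little is asked of the inner codec. It must reach the indices in use, keep their reconstructions apart, and have bounded codelengths. The shapes of its cells play no role. The source may be unbounded, and the distortion measure may be discontinuous, as classification error is.

For a source with finitely many values, such as a digital image, we can take $\delta$ below the smallest positive probability of a value. Then $P(B)=0$. The sandwich reproduces the reference reconstruction almost surely, at rate exactly $H(p)+D(p\|q)$.

Like the original proposition, ours is an existence statement. It does not bound the size of the wrappers or say that training will find them.

\begin{thebibliography}{12}

\bibitem{sandwich}
O.~G. Guleryuz, P.~A. Chou, B.~Isik, H.~Hoppe, D.~Tang, R.~Du, J.~Taylor, P.~Davidson, and S.~Fanello, ``Sandwiched compression: Repurposing standard codecs with neural network wrappers,'' arXiv:2402.05887, 2024.

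\bibitem{hu}
Y.~Hu et al., ``Standard compliant video coding using low complexity, switchable neural wrappers,'' arXiv:2407.07395, 2024.

\bibitem{pesnel}
E.~Pesnel, J.~Le~Tanou, M.~Ropert, A.~Roumy, and T.~Maugey, ``A projection-based surrogate gradient interpretation for neural codec wrappers,'' arXiv:2606.20671, 2026.

\bibitem{lu}
Z.~Lu, H.~Pu, F.~Wang, Z.~Hu, and L.~Wang, ``The expressive power of neural networks: A view from the width,'' in \emph{Proc. NIPS}, 2017.

\bibitem{park}
S.~Park, C.~Yun, J.~Lee, and J.~Shin, ``Minimum width for universal approximation,'' in \emph{Proc. ICLR}, 2021.

\bibitem{lippmann}
R.~P. Lippmann, ``An introduction to computing with neural nets,'' \emph{IEEE ASSP Magazine}, vol.~4, no.~2, pp.~4--22, 1987.

\bibitem{cybenko}
G.~Cybenko, ``Approximation by superpositions of a sigmoidal function,'' \emph{Math. Control Signals Systems}, vol.~2, pp.~303--314, 1989.

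\bibitem{hsw}
K.~Hornik, M.~Stinchcombe, and H.~White, ``Multilayer feedforward networks are universal approximators,'' \emph{Neural Networks}, vol.~2, pp.~359--366, 1989.

\bibitem{vp}
F.~Voigtlaender and P.~Petersen, ``Approximation in $L^p(\mu)$ with deep ReLU neural networks,'' arXiv:1904.04789, 2019.

\bibitem{narrow}
``Quantitative universal approximation and statistical estimation with narrow ReLU networks,'' arXiv:2612.08525, 2026.

\bibitem{monico}
C.~Monico, ``An elementary proof of a universal approximation theorem,'' arXiv:2406.10002, 2024.

\bibitem{ash}
R.~B. Ash, \emph{Real Analysis and Probability}. Academic Press, 1972.

\end{thebibliography}

\section{Supplementary Material}

\subsection{Why the Conventions Are Needed (Suppl.\ to Sec.~\ref{sec:prelude})}

In both examples below, the source is bounded and a one-bit reference codec has zero distortion, so $D(1)=0$. The inner codec has the cells $(-\infty,0]$ and $(0,\infty)$ and one-bit codewords. It is thus regular with bounded codelengths.

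\emph{Without (i).} Let $X$ be uniform on $\{0,1\}$, let $d$ be squared error, and let $\beta$ be constant. Every sandwich has a constant output, so its distortion is at least $1/4$.

\emph{Without (ii).} Let $\beta$ be one-to-one. List the rationals of $(0,1)$ as $x_1,x_2,\dots$, with the dyadic ones in the even positions and the others in the odd positions. Put
\[
P(X=x_j)=2^{-j},\qquad d(x_j,\hat x)=2^j\,|\hat x-(-1)^j|,
\]
and $d(x,\hat x)=0$ for all other $x$. The reference codec sends the parity of $j$. A continuous $f$ is either positive on some subinterval of $(0,1)$ or nowhere positive on $(0,1)$. In both cases the sandwich outputs a constant $c$ on a subinterval, which contains infinitely many $x_j$ of each parity. Each pair of opposite parity contributes $|c-1|+|c+1|\ge2$ to the expected distortion, which is therefore infinite.

\subsection{Other Network Families (Suppl.\ to Sec.~\ref{sec:proof})}

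Let $\mathcal N$ be any family of continuous maps that approximates all continuous maps uniformly on compact sets. If $X$ is bounded, the inner codec is regular, and $d$ is continuous, then Proposition~\ref{prop:strong} also holds with wrappers from $\mathcal N$.

To see this, choose each $y_k$ in the interior of its cell. Take $f'\in\mathcal N$ close enough to $f$ on a cube containing $X$. Then $\alpha(f'(X))=\pi(K)$ outside $B$, which is all that the proof uses about $f$. With $f'$ fixed, the rate does not depend on $g$. The distortion depends continuously on the finitely many vectors $g(\beta(\ell))$, since $d$ is uniformly continuous on compact sets. The strict inequality (\ref{eq:D}) therefore survives when $g$ is replaced by a $g'\in\mathcal N$ close enough to it on $\beta(\K)$.

\end{document}
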